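# A Moment Criterion for the Power of Fixed-size Buffering in Sensor Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-size buffering when every node of a data collection tree uses it. Nodes sense independent, identically distributed Poisson streams of packets, whose size $Y$ is at least one byte and has finite mean. Transmissions are instantaneous. A node whose subtree has $n$ nodes empties its buffer on reaching $bn^\beta$ bytes, where $0<\beta<1$. The usual square-root buffer size corresponds to $\beta=1/2$.

Along a chain, the buffering power per node (radio wake-ups plus idle memory) stays bounded if and only if $E[Y^{1/\beta}]<\infty$. For the square-root size the criterion is therefore finite variance, whereas locally optimized fixed-interval buffering costs order $\sqrt n$ at the $n$th node. When the criterion holds, distant nodes synchronize without a clock. When it fails, we determine the transmission rate asymptotically, and also the power if $Y$ has a finite moment of some order above one. For general trees we find, up to a constant factor, the largest wake-up rate possible with given numbers of nodes and leaves.

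## 1 Introduction

A battery-powered sensor pays a fixed amount of energy each time its radio wakes up, and it pays continuously for memory that holds unsent data. Buffering trades the first cost against the second. Two simple schemes are available: transmit when the buffer reaches a fixed size, or transmit at fixed intervals.

Ling, Chen and Chen [2011] analyzed both schemes for Poisson arrivals of random size. They concluded that size variation harms the fixed-size scheme and recommended the fixed-interval one. Their analysis of data collection trees accordingly uses fixed intervals, each tuned to the bandwidth of its node. A node that carries the traffic of $n$ sensors then transmits at a rate proportional to $\sqrt n$. The fixed-size scheme in a tree was left unexamined. It is harder to analyze, because a parent receives batches whose sizes and times are shaped by all the buffers below it.

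Related work has followed three lines. A single fixed-size buffer is a stochastic clearing system. Its optimal level was studied by Stidham [1977], and more general clearing policies by He, Bookbinder and Cai [2020].

Networks of buffers have been studied as message aggregation problems. For adversarial arrivals, Brito, Koutsoupias and Vaya [2012] and Pignolet, Schmid and Wattenhofer [2010] bounded the cost of local decisions. On a chain of $n$ nodes with expensive transmissions, the latter authors obtained a tight competitive ratio of order $\sqrt n$ for oblivious algorithms. Centralized algorithms achieve constant ratios on chains [Bienkowski et al. 2013] and, for Poisson requests, on trees [Mari et al. 2024].

Finally, Ayyer et al. [2015] analyzed directed sandpiles in which a site sheds its whole content. In their model grains enter at the leaves, and sites topple at externally chosen random times.

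In this paper we ask what fixed-size buffering costs when it is used throughout the network, and whether size variation then matters. To our knowledge this question has not been considered. On a chain, the fixed-size scheme avoids the $\sqrt n$ growth altogether provided that packet sizes have finite variance, and this condition is also necessary.

The mechanism is as follows. A moving batch collects data faster than the buffer sizes grow, so it empties the nodes ahead of it. New batches are created far along the chain mainly by single large packets. With buffer sizes $b\sqrt k$, a packet of size $y$ can fill any of about $y^2/b^2$ nodes, which is why the second moment appears.

Section 2 gives the model and prerequisite lemmas. Section 3 proves the main theorems. Section 4 compares the scheme with fixed-interval and coordinated schedules. Section 5 discusses heavy tails and the distribution of child bandwidth, and Section 6 concludes. One technical lemma is proved in the Appendix.

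## 2 Background

Consider a finite rooted tree whose root transmits to a sink. Each node independently *senses* packets according to a Poisson process of rate $\lambda$. Packet sizes are independent copies of a random variable $Y$. Throughout the paper,
$$Y\ge1,\qquad \mu=E[Y]<\infty,\qquad \rho=\lambda\mu,\qquad \bar F(y)=\mathbb P(Y\ge y).$$
The subtree of $v$, including $v$, is $T_v$, and it has $n_v$ nodes.

**Definition 1.** Fix $b>0$ and $0<\beta<1$, and put $b_k=bk^\beta$. Under *fixed-size buffering*, node $v$ *flushes* as soon as its content $x_v$ is at least $b_{n_v}$. It then sends its whole content to its parent, instantaneously and as one batch.

One packet may set off a *cascade* of simultaneous flushes. A flush is *local* if its batch contains only packets sensed by the flushing node. A *stall* occurs at a node when it receives a batch and does not flush.

| Symbol | Meaning |
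|---|---|
| $K>0$ | fixed energy per transmission |
| $R\ge 0$ | fixed energy per reception of a batch |
| $h>0$ | idle memory power per byte |
| $f_v$ | rate of flushes at $v$ |
| $p_v$ | rate of local flushes at $v$ |
| $s_v$ | rate of stalls at $v$ |
| $a_v$ | time since the last flush of $v$ |

*Table 1: Symbols and meanings.*

In the notation of Ling et al., $K=e_w^{wu}$, $R=e_w^{wu}+2e_m^{resyn}$ and $h=p_m^{idle}/b_{size}$.

**Definition 2.** The *wake-up rate* and the *buffering power* of $v$ are
$$w_v=f_v+\sum_{u\text{ child of }v}f_u,\qquad P_v=Kf_v+R\sum_{u\text{ child of }v}f_u+hE[x_v].$$

We omit the cost of sensing and the per-byte costs of moving data, since these are the same under every scheme. The *square-root rule* is the choice $\beta=1/2$, $b=\sqrt{2K\rho/h}$. It gives each node the leading term of the buffer size of Ling et al. for the bandwidth $\rho n_v$.

All rates and expectations are stationary ones. To see that they exist, order the nodes with children before parents, and let each nonempty node in turn sense packets until it flushes. This empties the tree after a bounded number of packets. Hence the tree empties within one time unit with probability bounded below, whatever its state. The process is therefore regenerative, and its stationary version is the limit of processes started empty in the remote past.

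In this version, the evolution of $T_v$ is independent of the packets sensed outside $T_v$. Sensed packets also see the stationary law on arrival (PASTA [Wolff 1982]).

The *chain* has nodes $1,2,\dots$, with node $k$ sending to node $k+1$, so that $n_k=k$. Its first $n$ nodes are unaffected by the others, so we may take it to be infinite.

Size variation alone does not make an isolated fixed-size buffer worse than a fixed-interval one, as a standard calculation shows. Let $A(t)$ be the number of bytes sensed by time $t$, and let $\tau$ be the first time it reaches $b=\sqrt{2K\rho/h}$. By Jensen's inequality,
$$E\int_0^\tau(b-A(t))\,dt=\int_0^\infty E(b-A(t))^+\,dt\ge\frac{b^2}{2\rho}=\frac Kh .$$
The renewal reward theorem gives $P_1\le hb=\sqrt{2Kh\rho}$, which is the optimal fixed-interval power. The opposite conclusion of Ling et al. for high variance rests on a step that treats packet sizes as independent of the stopping time. We do not use that step.

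Our results are expressed through the truncated moment
$$\Phi(x)=\lambda\,E\big[\min\{(Y/b)^{1/\beta},\,x\}\big],\qquad x>0.$$
This function is positive, nondecreasing and concave, and $\Phi(x)/x$ is nonincreasing. It is bounded exactly when $E[Y^{1/\beta}]<\infty$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\lambda$, $b$, $\beta$ and the law of $Y$.

**Lemma 1.**

(a) *For $z\ge1$,*
$$\lambda\sum_{k\le n}\bar F(b_k/z)\le z^{1/\beta}\Phi(n),\qquad \lambda\bar F(b_n/z)\le \frac{z^{1/\beta}\Phi(n)}n,\qquad \lambda\sum_{k\le n}\bar F(zb_k)\ge z^{-1/\beta}\Phi(n)-\lambda .$$

(b) *$\sum_{m\ge0}(2^mx)^{\beta-1}\Phi(2^mx)\to0$ as $x\to\infty$.*

(c) *If $E[Y^{1+\gamma}]<\infty$ for some $\gamma>0$, there is $\delta>0$ with $\Phi(x)\le Cx^{1-\beta-2\delta}$.*

*Proof.* Put $U=(Y/b)^{1/\beta}$. For any $z>0$, the number of $k\le n$ with $Y\ge b_k/z$ is $\lfloor\min\{z^{1/\beta}U,n\}\rfloor$. Together with the monotonicity of $\bar F$, this gives (a).

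Summing two geometric series gives $\sum_m(2^mx)^{\beta-1}\min\{U,2^mx\}\le CU^\beta=CY/b$. For fixed $U$ the sum tends to zero as $x\to\infty$, so (b) follows by dominated convergence.

For (c), decrease $\gamma$ until $\theta=\beta(1+\gamma)\le1$, use $\min\{U,x\}\le U^\theta x^{1-\theta}$, and take $\delta=\beta\gamma/2$. ∎

The next lemma shows that even very large buffers are flushed often.

**Lemma 2.** *If every node of $T_v$ senses at least $b$ bytes during a time interval, then every node of $T_v$ flushes during that interval. Hence the probability that some node of $T_v$ fails to flush in a given interval of length $t$ is at most $Cn_ve^{-\lambda t/2}$.*

*Proof.* By induction, every child $u$ of $v$ flushes during the interval. The input of $v$ in the interval is then at least $b+\sum_ubn_u^\beta\ge bn_v^\beta$, so $v$ flushes too. A given node senses fewer than $\lceil b\rceil$ packets with probability at most $Ce^{-\lambda t/2}$. ∎

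For a large integer $j$ we write
$$L=(\log j)^2,\qquad N=\lceil4\lambda L\rceil,$$
and call a quantity *negligible* if it is $O(j^{-m})$ for every $m$. In a tree of $j$ nodes, the following events have negligible probability, by Lemma 2 and the Poisson tail bound respectively:

- some node fails to flush in a given interval of length $L$;
- some node senses $N$ or more packets in a given interval of length $2L$.

## 3 Fixed-size Buffering in Data Collection Trees

### 3.1 Wake-up Rate in an Arbitrary Tree

A flush that is not local contains a received batch, and different flushes contain different batches. Thus $f_v\le p_v+\sum_{u\text{ child of }v}f_u$, and by induction
$$f_v\le\sum_{u\in T_v}p_u,\qquad w_v\le2\sum_{u\in T_v}p_u. \tag{1}$$

**Lemma 3.** *Let $0<\varepsilon\le1/2$ and $n_v=j$. Then*
$$p_v\le\lambda\bar F((1-\varepsilon)b_j)+C_\varepsilon\Phi(j)\,j^{-1-\beta/2}. \tag{2}$$
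*In particular, $p_v\le C\Phi(j)/j$.*

*Proof.* A local flush occurs when $v$ senses a packet, so $p_v\le\lambda$ and we may assume that $j$ is large. By PASTA, after discarding a negligible rate, we need only consider local flushes at times $t$ such that $v$ flushed in $[t-L,t)$ and sensed fewer than $N$ packets in that interval.

The batch then consists of at most $N$ packets sensed in $[t-L,t]$, of total size at least $b_j$. Either one of them has size at least $(1-\varepsilon)b_j$, or two have size at least $\varepsilon b_j/N$.

Packets of the first kind arrive at rate $\lambda\bar F((1-\varepsilon)b_j)$. By Markov's inequality and Lemma 1(a), pairs of the second kind arrive at rate at most
$$L\big(\lambda\bar F(\varepsilon b_j/N)\big)^2\le L\,\frac{\rho N}{\varepsilon b_j}\,\Big(\frac N\varepsilon\Big)^{1/\beta}\frac{\Phi(j)}j\le C_\varepsilon\Phi(j)j^{-1-\beta/2}.$$
This proves (2). The last assertion follows from Lemma 1(a). ∎

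**Theorem 1.** *If $T_v$ has $n$ nodes and $\ell$ leaves, then*
$$w_v\le C\,\ell\,\Phi(n/\ell).$$
*In particular, $w_v\le C\ell$ whenever $E[Y^{1/\beta}]<\infty$.*

*Proof.* Let every node that is not a leaf choose one child. The chosen edges partition $T_v$ into $\ell$ paths, each starting at a leaf, with $m_1,\dots,m_\ell$ nodes. The $j$th node of a path has at least $j$ nodes in its subtree.

The right side of (2) is nonincreasing in $j$. Taking $\varepsilon=1/2$ and using Lemma 1(a), the $i$th path contributes at most $C\Phi(m_i)$ to the sum in (1). By concavity, $\sum_i\Phi(m_i)\le\ell\Phi(n/\ell)$. ∎

Corollary 2 below shows that this bound has the right order for all $n$ and $\ell$.

### 3.2 Flush Rate along a Chain

For a lower bound we must show that batches rarely stop. The following lemma says that a long stretch of the chain is seldom nearly empty. We write $\mathcal F_\sigma$ for the history up to time $\sigma$.

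**Lemma 4.** *Let $i\le j$, let $X=x_i+\dots+x_j$, and let $J$ be an interval of length $|J|$. Then*
$$\mathbb P(X\in J)\le\frac{(|J|+1)f_j}{\lambda(j-i+1)}. \tag{3}$$
*If $\sigma$ is a stopping time and $\sigma'$ is the time of the $M$th flush of $j$ after $\sigma$, then*
$$E\Big[\int_\sigma^{\sigma'}\mathbf 1\{X(t)\in J\}\,dt\ \Big|\ \mathcal F_\sigma\Big]\le\frac{(|J|+1)M}{\lambda(j-i+1)}. \tag{4}$$

*Proof.* The sum $X$ decreases only when $j$ flushes. Between these flushes, every packet sensed at $i,\dots,j$ raises it by at least one. Thus at most $|J|+1$ such packets find $X\in J$ after one flush of $j$ and up to and including the next. These packets arrive at rate $\lambda(j-i+1)$, independently of the past, which gives both bounds. ∎

**Theorem 2.** *On the chain, if $E[Y^{1/\beta}]=\infty$, then $f_n\sim\Phi(n)$ as $n\to\infty$.*

*Proof.* By (1), (2) and Lemma 1(a),
$$f_n\le(1-\varepsilon)^{-1/\beta}\Phi(n)+C_\varepsilon\sum_{j\le n}\Phi(j)j^{-1-\beta/2}.$$
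Since $\Phi(n)\to\infty$, the sum is $o(\Phi(n))$ by dominated convergence. Hence $\limsup f_n/\Phi(n)\le1$.

For the lower bound, suppose that node $i$ senses a packet of size at least $(1+\varepsilon)b_i$. Put $k_m=2^m\lfloor(1+\varepsilon)i\rfloor$. The packet alone carries its cascade through node $k_0$. If it finds
$$x_i+\dots+x_{k_m}\ge b_{k_{m+1}}\qquad\text{for all }m\ge0,$$
then by induction on $m$ the cascade never stops.

We have $k_m-i+1\ge c_\varepsilon k_m$. By PASTA, (3) and Theorem 1, the displayed condition fails with probability at most $C_\varepsilon\sum_mk_m^{\beta-1}\Phi(k_m)$. By Lemma 1(b), this is below $\varepsilon$ for all large $i$. Lemma 1(a) now yields
$$f_n\ge(1-\varepsilon)(1+\varepsilon)^{-1/\beta}\Phi(n)-C_\varepsilon .$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### 3.3 Buffering Power along a Chain

Memory power needs a finer argument. A batch stalled at node $k$ occupies about $bk^\beta$ bytes, so stalls must be shown to be rare at every individual node.

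**Definition 3.** A flush of node $j$ is *tight* if its batch is smaller than $b_j+\frac12$. The rate of tight flushes of $j$ is $r_j$.

Put $j_m=\lceil(m/(4b))^{1/\beta}\rceil$ and $B_m=\{j_m+1,\dots,j_{m+1}\}$. Since $b_{j_m}=m/4+o(1)$, there is $m_0$ such that for $m\ge m_0$,
$$b_{j_{m+1}}\le b_{j_m}+\tfrac12,\qquad j_{m+1}\le2j_m,\qquad cj_m^{1-\beta}\le|B_m|\le Cj_m^{1-\beta}.$$
We use only blocks with $m\ge m_0$. Note that $\sum_mj_m^{-\beta-\eta}<\infty$ for every $\eta>0$.

Consider a cascade that stalls at $k\in B_m$. If it started at a node $i\le j_m$, it included a tight flush of $j_m$. If it started at $i\in B_m$, it began with a local flush, since otherwise its batch would have size at least $b_{i-1}+1>b_k$. Consequently
$$\sum_{k\in B_m}s_k\le r_{j_m}+\sum_{k\in B_m}p_k. \tag{5}$$

**Lemma 5.** *If $E[Y^{1+\gamma}]<\infty$ for some $\gamma>0$, then $r_j\le C\Phi(j)j^{-\beta-\delta}$, with $\delta$ as in Lemma 1(c).*

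The proof is in the Appendix.

**Theorem 3.** *Consider fixed-size buffering on the chain.*

(a) *If $E[Y^{1/\beta}]<\infty$, then $f_n$ and $P_n$ converge to finite positive limits. Moreover, almost surely, in every bounded time interval all but finitely many nodes flush at exactly the same instants.*

(b) *If $E[Y^{1/\beta}]=\infty$ and $E[Y^{1+\gamma}]<\infty$ for some $\gamma>0$, then*
$$P_n\sim(K+R)\,\lambda\,E\big[\min\{(Y/b)^{1/\beta},n\}\big].$$

*Proof.* Lemma 5 applies in both cases. Let $\pi_k$ be the probability that node $k$ holds data received from $k-1$. For large $k$ we have $b_k-b_{k-1}\le\frac12$. Every stall at $k$ then comes from a tight flush of $k-1$, and the stalled data leave no later than the next packet sensed at $k$. Hence
$$b_k\pi_k\le b_kr_{k-1}/\lambda\le C\Phi(k)k^{-\delta}. \tag{6}$$

Let $S_k$ be the number of bytes sensed at $k$ since the last flush of $k-1$. By independence, $E[S_k]=\rho E[a_{k-1}]$. If $k$ holds no received data, it has flushed at or after the last flush of $k-1$, and so $x_k\le S_k$. Therefore
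$$E[x_k]\le\rho E[a_{k-1}]+b_k\pi_k. \tag{7}$$

We next bound the times $a_k$. A flush of $j_m$ that is not tight passes through all of $B_m$. Thus $a_k\le a_{j_m}+Z_m$ for $k\in B_m$, where
$$Z_m=a^*\,\mathbf 1\{\text{the last flush of }j_m\text{ was tight}\},\qquad a^*=\max_{k\le j_{m+1}}a_k .$$
Take $L=(\log j_m)^2$. A tight flush of $j_m$ occurs in the last $L$ time units with probability at most $Lr_{j_m}$. Lemmas 2 and 5 therefore give
$$E[Z_m]\le L^2r_{j_m}+E[a^*;a^*>L]\le C\Phi(j_m)j_m^{-\beta-\delta/2}.$$
Summing over blocks,
$$E\Big[\max_{k\le n}a_k\Big]\le C+C\sum_{m:\,j_m<n}\Phi(j_m)j_m^{-\beta-\delta/2}. \tag{8}$$

In case (b), the right side of (8) is $o(\Phi(n))$ by dominated convergence. Then $E[x_n]=o(\Phi(n))$ by (6) and (7), and Theorem 2 gives the result.

In case (a), $\Phi$ is bounded, so $\bar a=\sup_ka_k$ is integrable by (8). Lemmas 1(a) and 3 give $\sum p_k<\infty$. Then (5) and Lemma 5 give $\sum s_k<\infty$.

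An instant at which exactly one of $k-1$ and $k$ flushes is a stall at $k$, a local flush of $k$, or a flush of $k$ that releases an earlier stall. The rate of such instants is at most $p_k+2s_k$, which is summable. Hence $f_k$ converges to a limit $f_\infty$, and the Borel–Cantelli lemma gives the assertion about common flush times. With $t=2E[\bar a]$ we have $\frac12\le\mathbb P(a_k\le t)\le tf_k$, so $f_\infty>0$.

Since $\bar a<\infty$, it follows that $a_k$ is almost surely equal to some $a_\infty$ for all large $k$, and $E[a_k]\to E[a_\infty]$. When $a_k=a_{k-1}$ we have $x_k=S_k$. The variables $S_k$ are uniformly integrable, being stochastically dominated by $A(\bar a)$ with $A$ an independent copy of the sensing process. Thus
$$E|x_k-S_k|\le E[S_k;a_k\ne a_{k-1}]+b_k\pi_k\to0,$$
and $P_n\to(K+R)f_\infty+h\rho E[a_\infty]$. ∎

**Corollary 1.** *On the chain, $\sup_nP_n<\infty$ if and only if $E[Y^{1/\beta}]<\infty$. Under the square-root rule, the buffering power is bounded if and only if the packet size has finite variance.*

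*Proof.* Combine Theorem 3(a) with Theorem 2 and $P_n\ge Kf_n$. ∎

**Corollary 2.** *For $1\le\ell<n$, the largest wake-up rate of the root among trees with $n$ nodes and $\ell$ leaves lies between $c\,\ell\,\Phi(n/\ell)$ and $C\,\ell\,\Phi(n/\ell)$.*

*Proof.* The upper bound is Theorem 1. Each chain rate $f_m$ is positive by Lemma 2, so Theorems 2 and 3(a) give $f_m\ge c\Phi(m)$ for all $m$. Attach $\ell$ chains of nearly equal lengths to the root. Each has at least $\lfloor(n-1)/\ell\rfloor\ge n/(2\ell)$ nodes, so the root receives batches at rate at least $c\,\ell\,\Phi(n/\ell)$. ∎

## 4 Performance Comparison

### 4.1 Comparison with the Fixed-interval Scheme

In the fixed-interval scheme of Ling et al., node $v$ wakes up to transmit once every $\sqrt{2K/(h\rho n_v)}$ time units. With $b=\sqrt{2K\rho/h}$, its flush rate is $\rho\sqrt{n_v}/b$. The square-root rule never flushes more often, because $v$ forwards $\rho n_v$ bytes per time unit in batches of at least $b\sqrt{n_v}$.

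**Corollary 3.** *At the $n$th node of the chain, the ratio of the flush rate under the square-root rule to that under the fixed-interval scheme tends to zero. If $E[Y^{1+\gamma}]<\infty$ for some $\gamma>0$, so does the ratio of buffering powers.*

*Proof.* Lemma 1(b) gives $\Phi(n)=o(\sqrt n)$. Apply Theorems 1 and 3, noting that the fixed-interval power is at least $K\rho\sqrt n/b$. ∎

The constants so far depend on the size distribution. The next theorem is uniform over distributions.

**Theorem 4.** *Let $\beta=1/2$, and suppose that $\kappa=E[Y^2]/(\mu b)\le1$. If $T_v$ has $\ell$ leaves, then*
$$f_v\le(1+C_0\kappa)\,\ell\,\frac\rho b,$$
*where $C_0$ is an absolute constant.*

*Proof.* All constants in this proof are absolute. A leaf has $p_u\le\rho/b$. Consider a node $u$ with $n_u=k\ge2$. Its local flushes that contain a packet of size at least $b_k/50$ have rate at most $\lambda\bar F(b_k/50)$.

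In any other local flush, the packets that found at least $0.96\,b_k$ bytes in the buffer have total size at least $b_k/50$. By PASTA, these flushes have rate at most $50\rho q/b_k$, where $q$ is the probability that $u$ holds at least $0.96\,b_k$ bytes of its own data.

Put $t=1.1\,k^{1/4}b/\rho$. By Lemma 2,
$$q\le k\,\mathbb P(A(t)<b)+\mathbb P(A(t)\ge0.96\,b_k).$$
The variable $A(t)$ has mean $\rho t\le0.93\,b_k$ and variance $\kappa b\rho t$. By Chebyshev's inequality, the second term is at most $C\kappa k^{-3/4}$.

For the first term, use $E[e^{-\theta A(t)}]\le\exp(-\theta\rho t+\theta^2\kappa b\rho t/2)$ for $\theta\ge0$, together with $\rho t-b\ge\rho t/11$. This gives
$$k\,\mathbb P(A(t)<b)\le k\exp\big(-k^{1/4}/(220\kappa)\big)\le Ck(\kappa k^{-1/4})^7\le C\kappa k^{-3/4}.$$
Therefore
$$p_u\le\lambda\bar F(b_k/50)+C\kappa(\rho/b)k^{-5/4}.$$
The right side is nonincreasing in $k$. Its sum over $k$ is at most $C_0\kappa\rho/b$, by Lemma 1(a) and $\Phi\le\kappa\rho/b$. Now use (1) and the partition into paths from Theorem 1. ∎

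For constant packet sizes, $1/\kappa=b/\mu$ is the leaf buffer size measured in packets. When $\kappa$ is small, no node of an arbitrarily long chain transmits much more often than a fixed-interval leaf. We have not optimized $C_0$.

### 4.2 Comparison with Coordinated Schedules

With a common clock, as in epoch-based collection [Madden et al. 2002], all nodes of a chain can flush in sequence once every $b/\rho$ time units. This gives bounded buffering power for every size distribution with finite mean.

No schedule makes the power tend to zero. If a node senses a packet in the first half of an interval of length two, it either transmits during the interval or stores a byte for one time unit. Its power is thus at least $\frac12(1-e^{-\lambda})\min\{K,h\}$.

Corollary 1 can therefore be read as an optimality statement. Fixed-size buffering is within a constant factor of the best schedule at every node, uniformly in the length of the chain, exactly when $E[Y^{1/\beta}]<\infty$. In that case Little's law also shows that the mean delay of a byte, $\sum_{k\le n}E[x_k]/(n\rho)$, stays bounded.

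## 5 Effect of Heavy Tails and Child Bandwidth

The life span of a node depends on its buffering power and on the per-byte costs omitted in Definition 2. The latter grow linearly with $n_v$ and dominate at heavily loaded nodes. The comparisons below concern the part of the energy budget that a buffering scheme can change.

Consider Pareto sizes, with $\bar F(y)=y^{-\alpha}$ for $y\ge1$ and $\alpha>1$. Since $\Phi(n)=\lambda\int_0^n\bar F(bx^\beta)\,dx$, Theorem 3 gives the entries of Table 2.

| Tail index | Square-root rule | Fixed-interval scheme |
|---|---|---|
| $\alpha>2$ | finite limit | $\Theta(\sqrt n)$ |
| $\alpha=2$ | $\sim(K+R)\lambda b^{-2}\log n$ | $\Theta(\sqrt n)$ |
| $1<\alpha<2$ | $\sim\dfrac{2(K+R)\lambda}{(2-\alpha)b^{\alpha}}\,n^{1-\alpha/2}$ | $\Theta(\sqrt n)$ |

*Table 2: Buffering power at the $n$th node of a chain.*

The growth for $\alpha\le2$ can be removed without a clock. By Corollary 1, any exponent $\beta\in(1/\alpha,1)$ gives bounded power. The buffer sizes then grow faster, but the mean occupied memory stays bounded.

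Ling et al. showed by majorization that an even division of bandwidth among $d$ children is the most expensive one for their parent. Under fixed intervals, its reception rate is $\sqrt d$ times that produced by a single child with the same total bandwidth. The fixed-size counterpart depends on the size distribution.

**Corollary 4.** *Let a parent have $d$ chains as child subtrees, of lengths $\lfloor\theta_in\rfloor$, where the $\theta_i>0$ are fixed and sum to one. Use the square-root rule and let $n\to\infty$.*

(a) *If $Y$ has finite variance, the reception rate of the parent tends to $df_\infty$, whatever the $\theta_i$.*

(b) *If $Y$ is Pareto with $1<\alpha<2$, the reception rate is asymptotic to $\Phi(n)\sum_i\theta_i^{1-\alpha/2}$.*

*Proof.* Apply Theorem 3(a) or Theorem 2 to each chain. ∎

With finite variance, only the number of branches matters in the limit. With these Pareto tails, concavity restores the majorization ordering, and the factor $\sqrt d$ becomes $d^{\alpha/2}$.

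## 6 Conclusion and Future Work

For identical Poisson sources on a chain, one moment of the packet size decides whether fixed-size buffering has bounded buffering power. Under the square-root rule the condition is finite variance, and the scheme then synchronizes itself. In general trees, under the same moment condition, the wake-up rate is at most proportional to the number of leaves.

Several questions remain. Our memory estimates cover chains only, and for branching trees we have bounded only the wake-up rate. If $Y$ has no finite moment of order above one, we obtain the asymptotic flush rate but not the asymptotic power. It would also be useful to allow positive transmission times and unequal sensing rates.

## Appendix

We first show that data cross the chain quickly, then bound the number of flushes in a short interval, and finally prove Lemma 5. Throughout, $j$ is large, and $L$ and $N$ are as in Section 2.

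**Lemma 6.** *Uniformly in the state at time $0$, the probability that some data present in nodes $1,\dots,j$ at time $0$ remain in these nodes at time $L$ is negligible.*

*Proof.* Place a marker of size zero in node 1, and let it move with the batches. Once it has left node $j$, so have all the initial data.

We claim that there are $c,q>0$ with the following property. If the marker is at node $k$, then, whatever the past, with probability at least $q$ it has reached a node of index at least $(1+c)k$ two time units later.

The claim implies the lemma. Only $O(\log j)$ successes are needed among $\lfloor L/2\rfloor$ trials, so comparison with a binomial variable bounds the failure probability by $e^{-c'L}$ for some $c'>0$.

For bounded $k$, the claim holds because node $k$ may sense $\lceil b_k\rceil$ packets. Let $k$ be large, and take the present time to be $0$. The marker arrived with a batch, so $x_k\ge b_{k-1}$.

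Put $d=\lfloor b_k/(16\rho)\rfloor$. Let $i$ be the first node among $k+1,\dots,k+d$ with content at least $b_k/2$, or $i=k+d+1$ if there is none.

By the strong law of large numbers, there is $u_0=u_0(\lambda)$ for which the following holds with probability at least $3/4$: for every $u\ge0$, nodes $k+1,\dots,k+u$ together sense at least $\lambda u/2-u_0$ packets in $(0,1]$. Consider three events.

1. Node $k$ senses no packet in $(0,1]$ and at least one in $(1,2]$.
2. Node $i$ senses no packet in $(0,2]$.
3. The preceding lower bound holds for all $u<i-k$, and nodes $k+1,\dots,i-1$ together sense fewer than $b_k/2$ bytes in $(0,2]$.

Given the past, these events are independent. The third has probability at least $1/2$, by Markov's inequality and $2\rho d\le b_k/8$. Their intersection therefore has probability bounded below.

On this intersection, node $k$ first flushes at a time $\tau\le2$. If it received a batch in $(0,\tau]$, the marker leaves in a batch of size at least $2b_{k-1}$.

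Otherwise $\tau>1$ and the batch has size at least $b_{k-1}+1$. None of the nodes $k+1,\dots,i$ flushes before $\tau$: those before $i$ stay below $b_k$, and node $i$ has no input. After absorbing the contents of $k+1,\dots,k+u$, where $0\le u<i-k$, the batch has size at least
$$b_{k-1}+1+(\lambda u/2-u_0)^+\ \ge\ b_{k-1}+(u+2)(b_k-b_{k-1})\ \ge\ b_{k+u+1}.$$
The first inequality holds for all $u$ once $k$ is large, because $b_k-b_{k-1}\to0$. The second follows from concavity. The batch thus passes through node $i$, and its size becomes at least $b_{k-1}+\min\{b_k/2,\ \lambda d/2-u_0\}$.

In both cases the batch reaches size $(1+c)b_k$. It can then stop only at a node of index greater than $(1+c)k$, which proves the claim. ∎

Call a packet sensed at node $i$ *large* if its size is at least $b_i/N$, and put
$$M=\lceil4LN^{1/\beta}\Phi(j)\rceil .$$

**Lemma 7.** *The probability that node $j$ flushes at least $M$ times in $[t-L,t)$ is negligible.*

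*Proof.* By Lemma 6, outside an event of negligible probability, these flushes contain only packets sensed in $[t-2L,t)$, and each node $i\le j$ senses fewer than $N$ packets in that interval.

By induction along the chain, each batch of $j$ contains the whole batch of a local flush at some node $i\le j$. It therefore contains a large packet, and different batches contain different ones.

By Lemma 1(a), the number of large packets sensed at $1,\dots,j$ in $[t-2L,t)$ is Poisson with mean at most $M/2$. It reaches $M$ with probability at most $e^{-M/6}$, which is negligible. ∎

*Proof of Lemma 5.* A tight flush of $j$ at time $t$ belongs to a cascade started by a packet of some size $y$ at a node $i\le j$. With $X=x_i+\dots+x_j$, its batch has size $y+X(t-)$. Hence
$$X(t-)\in J_y:=[\,b_j-y,\ b_j+\tfrac12-y\,). \tag{9}$$

By PASTA and Lemma 7, we may discard a negligible rate and assume that during $[t-L,t)$:

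- every node up to $j$ flushes;
- every such node senses fewer than $N$ packets;
- node $j$ flushes fewer than $M$ times.

At least one of the following cases then occurs.

(I) *The starting packet is large.* By (3) and (9), this happens at rate at most $Cf_j\bar F(b_i/N)/(j-i+1)$. By Theorem 1, $f_j\le CM$.

(II) *The starting packet is not large, and node $i$ holds no received data.* The batch of $i$ consists of at most $N$ packets. It therefore contains a large packet sensed at a time $\sigma\in[t-L,t)$.

(III) *Node $i$ holds received data.* Then a stall occurred at $i$ at a time $\sigma\in[t-L,t)$. Tightness also forces $b_{i-1}+1<b_j+\frac12$. Since $x^\beta\ge x$ on $[0,1]$, we have $b_j-b_{i-1}\le b_j(j-i+1)/j$, and so
$$j-i+1\ge j^{1-\beta}/(2b). \tag{10}$$

In cases (II) and (III) we have $t\in(\sigma,\sigma']$, where $\sigma'$ is the time of the $M$th flush of $j$ after $\sigma$. The successive times of large packets and of stalls at $i$ are stopping times. For each such $\sigma$, (4) bounds the conditional expected number of packets sensed at $i$ in $(\sigma,\sigma']$ that satisfy (9):
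$$\lambda\int E\Big[\int_\sigma^{\sigma'}\mathbf 1\{X(t)\in J_y\}\,dt\ \Big|\ \mathcal F_\sigma\Big]\,\mathbb P(Y\in dy)\le\frac{2M}{j-i+1}.$$
Large packets occur at $i$ at rate $\lambda\bar F(b_i/N)$, and stalls at rate $s_i$. Put $\omega(i)=1/(|j-i|+j^{1-\beta})$. Using (10) in case (III), we obtain
$$r_j\le CM\Big(\sum_{i\le j}\frac{\bar F(b_i/N)}{j-i+1}+\sum_{2\le i\le j}s_i\,\omega(i)\Big)+O(j^{-2}). \tag{11}$$

By Lemma 1(a), the first sum is at most
$$CN^{1/\beta}\Phi(j)\sum_{i\le j}\frac1{i(j-i+1)}\le CN^{1/\beta}\Phi(j)\frac{\log j}j .$$

For the second sum, consider the blocks with $j_m<j$. They lie in $[1,2j]$ and have length at most $Cj^{1-\beta}$, so $\omega$ varies by a bounded factor on each $[j_m,j_{m+1}]$. The finitely many nodes before the first block contribute $O(1/j)$. Thus (5) gives
$$\sum_{2\le i\le j}s_i\,\omega(i)\le\frac Cj+C\sum_{i\le2j}p_i\,\omega(i)+C\sum_{m:\,j_m<j}r_{j_m}\omega(j_m). \tag{12}$$
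By Lemma 3, the middle term is at most $C\Phi(j)(\log j)/j$.

Define
$$Q_j=\max_{i\le j}\frac{r_i\,i^{\beta+\delta}}{\Phi(i)}.$$
The last sum in (12) is at most $Q_j\Phi(j)\sum_{m:\,j_m<j}j_m^{-\beta-\delta}\omega(j_m)$. In this sum, the terms with $j_m\le j/2$ total $O(1/j)$, because $\sum_mj_m^{-\beta-\delta}$ converges. The remaining $j_m$ are at least $cj^{1-\beta}$ apart, so their terms total $O(j^{-\beta-\delta}j^{\beta-1}\log j)=O(1/j)$.

Substituting these bounds into (11) yields
$$r_j\le\frac{CM\Phi(j)}j\big(N^{1/\beta}\log j+Q_j\big).$$
By Lemma 1(c), $M\le Cj^{1-\beta-2\delta}(\log j)^C$. Hence there is $j_*$ such that for $j\ge j_*$,
$$\frac{r_j\,j^{\beta+\delta}}{\Phi(j)}\le Cj^{-\delta}(\log j)^C(1+Q_j)\le\frac{1+Q_j}2 .$$
If the maximum defining $Q_j$ is attained at some $i\ge j_*$, then $Q_j=Q_i\le(1+Q_i)/2$, so $Q_j\le1$. Therefore $Q_j\le\max\{1,Q_{j_*}\}$ for every $j$, which proves the lemma. ∎
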